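# A short proof of the no-gap second-order conditions for boundary control of the Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We treat Robin boundary control of the viscous Burgers equation on an interval, with pointwise control bounds and a quadratic tracking cost with positive control weights. A theorem of Volkwein states that, at a feasible point satisfying the first-order conditions, quadratic growth is equivalent both to coercivity and to strict positivity of the Hessian of the Lagrangian on the critical cone. We give a short proof from textbook tools. One feasible arc yields the necessary conditions of both orders. Sufficiency follows by minimizing one positive function over a weakly compact set.

**Keywords:** optimal control, Burgers equation, second-order conditions, quadratic growth.

## 1. Introduction

Let $T,\nu>0$, $\Omega=(0,1)$ and $Q=(0,T)\times\Omega$. The subject of this note is the problem

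$$\min J(y,u,v)=\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2dx+\frac12\int_Q\alpha_Q|y-z_Q|^2dx\,dt+\frac12\int_0^T(\beta u^2+\gamma v^2)\,dt \tag{1.1a}$$

under the constraints

$$y_t-\nu y_{xx}+yy_x=f\ \text{ in }Q,\qquad y(0)=y_0\ \text{ in }\Omega, \tag{1.1b}$$

$$\nu y_x(\cdot,0)+\sigma_0y(\cdot,0)=u,\qquad \nu y_x(\cdot,1)+\sigma_1y(\cdot,1)=v\ \text{ in }(0,T), \tag{1.1c}$$

$$(u,v)\in K=\{(u,v)\in L^2(0,T)^2:\ u_a\le u\le u_b,\ v_a\le v\le v_b\text{ a.e.}\}. \tag{1.1d}$$

Our standing assumptions are those of Volkwein (2001). The constants $\beta,\gamma$ are positive, and the weights $\alpha_\Omega\in L^\infty(\Omega)$, $\alpha_Q\in L^\infty(Q)$ are non-negative. Further, $z_\Omega\in L^2(\Omega)$, $z_Q,f\in L^2(Q)$ and $y_0\in L^\infty(\Omega)$. The coefficients $\sigma_0,\sigma_1$ and the bounds $u_a\le u_b$, $v_a\le v_b$ lie in $L^\infty(0,T)$.

The main result of Volkwein (2001), Theorem 4.12, concerns a feasible point satisfying the first-order conditions. It states that quadratic growth, coercivity of the Hessian of the Lagrangian on the critical cone, and positivity of this Hessian in all non-zero critical directions are equivalent. The proof follows Bonnans (1998) and Bonnans and Zidani (1999). It uses pointwise descriptions of the cones, polyhedricity, a strict constraint qualification, an abstract second-order multiplier theorem and a Legendre property.

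The shortest general arguments known to us are those of Casas and Tröltzsch (2012) and Christof and Wachsmuth (2018). For necessity they treat the radial critical directions first and reach the others by density. The same route is taken in Wachsmuth (2019) and Vexler (2026). For sufficiency they argue by contradiction in three stages: a weak limit of normalized directions is critical, it must vanish, and its vanishing is impossible. To apply these general results to (1.1), one still needs facts about the equation such as Proposition 2.1 and Lemma 4.3 below.

We prove those facts in full and shorten both halves of the remaining argument.

* **Necessity.** We cut off a tangent direction at the control bounds and evaluate the cost along the resulting arc. One inequality gives the first-order condition, the second-order necessary condition and coercivity. Active sets, pointwise optimality conditions and a separate density step for critical directions are not needed.
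* **Sufficiency.** Write the reduced gradient as $\ell(k)$ and the reduced Hessian as $\|k\|^2+q(k)$. The positivity hypothesis makes $\max\{\ell,1+q\}$ positive on the whole unit ball of the tangent cone, *including the origin*. This function therefore has a positive minimum, which gives quadratic growth. This one step replaces the three stages and the Legendre property.

The theorem is Volkwein's, and the ingredients have precedents. Cutting off directions is the usual way to show that a box is polyhedric, see Bonnans and Shapiro (2000), Chapter 6. The order argument behind it goes back to Mignot (1976) and Haraux (1977). The separation of directions controlled by the first derivative from those controlled by the second is found in Maurer and Zowe (1979). The fact that the control cost stays constant on normalized directions also drives the last stage of the contradiction proofs mentioned above. Our contribution is the shorter arrangement.

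Section 2 eliminates the state near a feasible point. Section 3 expands the cost and derives the first-order condition. The equivalence is Theorem 4.4 in Section 4. No result of Volkwein (2001) is used. In particular, we do not use solvability of the state equation for all controls, which can fail under the standing assumptions (Appendix A).

## 2. Preliminaries

Put $H=L^2(\Omega)$, $V=H^1(\Omega)$, $\mathcal V=L^2(0,T;V)$, $\mathcal V'=L^2(0,T;V')$ and

$$W=\{z\in\mathcal V:z_t\in\mathcal V'\},\qquad W_0=\{z\in W:z(0)=0\}.$$

Controls are pairs $w=(u,v)$ in $U=L^2(0,T)^2$, and $X=W\times U$ has its usual norm. On $U$ we use the equivalent Hilbert norm

$$\|w\|^2=\int_0^T(\beta u^2+\gamma v^2)\,dt .$$

The letter $c$ denotes positive constants. Besides elementary functional analysis and the inequalities of Young and Gronwall, we need four textbook results.

**Embeddings** (Dautray and Lions, 1992, Chapter XVIII; Temam, 1979, Chapter III). The embeddings $V\subset C(\overline\Omega)$ and $W\subset C([0,T];H)$ are continuous, and $W\subset L^2(Q)$ is compact. For $z\in W$ one has $\frac d{dt}\|z\|_H^2=2\langle z_t,z\rangle_{V',V}$.

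**Heat equation** (Dautray and Lions, 1992, Chapter XVIII). Define the bounded operator $E_0:W\to\mathcal V'$ by $E_0z=z_t+\nu(z,\cdot)_V$. For all $g\in\mathcal V'$ and $z_0\in H$, exactly one $z\in W$ satisfies $E_0z=g$ and $z(0)=z_0$.

**Method of continuity** (Gilbarg and Trudinger, 1977, Theorem 5.2). Let $E_0,P$ be bounded linear operators between two Banach spaces. Suppose that $\|z\|\le c\|(E_0+sP)z\|$ for all $z$ and all $s\in[0,1]$. If $E_0$ is onto, so is $E_0+P$.

**Inverse function theorem** (Zeidler, 1986, Chapter 4). Let $\Phi$ be a $C^2$ map between Banach spaces such that $\Phi(0)=0$ and $\Phi'(0)$ is an isomorphism. Then $\Phi$ is a $C^2$ diffeomorphism between suitable neighbourhoods of the origins.

Set $\sigma(t,x)=(1-x)\sigma_0(t)+x\sigma_1(t)$, so that the Robin terms in the weak formulation equal $\int_\Omega(\sigma y\varphi)_x\,dx$. Define $A:W\to\mathcal V'$ and $B:U\to\mathcal V'$ by

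$$\langle A(y),\varphi\rangle=\langle y_t,\varphi\rangle+\int_Q\big(\nu y_x\varphi_x+(\sigma y\varphi)_x+(yy_x-f)\varphi\big)\,dx\,dt,$$

$$\langle Bw,\varphi\rangle=\int_0^T\big(v\varphi(\cdot,1)-u\varphi(\cdot,0)\big)\,dt\qquad(\varphi\in\mathcal V).$$

Since $V\subset C(\overline\Omega)$, the operator $B$ is bounded and

$$\|yz_x\|_{\mathcal V'}\le c\,\|y\|_{C([0,T];H)}\|z\|_{\mathcal V}\qquad(y,z\in W). \tag{2.1}$$

Thus $A$, like $J$, is a continuous polynomial of degree two. For $\mathbf x=(y,w)\in X$ put

$$e(\mathbf x)=\big(A(y)-Bw,\ y(0)-y_0\big)\in\mathcal V'\times H .$$

The weak form of (1.1b)–(1.1c) is $e(\mathbf x)=0$. We call $\mathbf x$ *feasible* if $e(\mathbf x)=0$ and $w\in K$.

**PROPOSITION 2.1** *For every $\bar y\in W$, the restriction $E:W_0\to\mathcal V'$ of $A'(\bar y)$ is an isomorphism.*

*Proof.* Let $a=\bar y+\sigma\in L^\infty(0,T;H)\cap\mathcal V$. Then $E=E_0+P$, where $P$ acts at each time by

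$$\langle P(t)\zeta,\varphi\rangle=\int_\Omega\big((a_x-\nu)\zeta\varphi+a\zeta_x\varphi+\sigma\zeta\varphi_x\big)\,dx\qquad(\zeta,\varphi\in V).$$

Estimating one factor of each product in $L^\infty(\Omega)$ and the other two in $H$ gives

$$\|P(t)\zeta\|_{V'}\le m(t)\|\zeta\|_H+c\|\zeta\|_V,\qquad |\langle P(t)\zeta,\zeta\rangle|\le m(t)\|\zeta\|_H\|\zeta\|_V, \tag{2.2}$$

with $m=c(1+\|a(\cdot)\|_V)\in L^2(0,T)$. In the middle term, the factor taken in $L^\infty(\Omega)$ is $\varphi$ for the first bound and $a$ for the second.

Let $z\in W_0$, $s\in[0,1]$ and $g=(E_0+sP)z$. Test with $z(t)$. The second bound in (2.2) and Young's inequality give

$$\frac d{dt}\|z\|_H^2+\nu\|z\|_V^2\le\frac2\nu\big(\|g\|_{V'}^2+m^2\|z\|_H^2\big).$$

By Gronwall's inequality, $\|z\|_{C([0,T];H)}+\|z\|_{\mathcal V}\le c\|g\|_{\mathcal V'}$. The equation and the first bound in (2.2) then give $\|z_t\|_{\mathcal V'}\le c\|g\|_{\mathcal V'}$. Hence $\|z\|_W\le c\|g\|_{\mathcal V'}$ with $c$ independent of $s$, and the method of continuity applies. ∎

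From now on we fix a feasible point $\bar{\mathbf x}=(\bar y,\bar w)$ and put $S=E^{-1}B$. Then

$$\ker e'(\bar{\mathbf x})=\{(Sk,k):k\in U\}. \tag{2.3}$$

The equation $e(\bar y+z,\bar w+k)=0$ means that $z\in W_0$ and $\Phi(z):=Ez+zz_x=Bk$. The inverse function theorem applies to $\Phi:W_0\to\mathcal V'$. So the zeros of $e$ near $\bar{\mathbf x}$ are exactly the points

$$\mathbf x(k):=\bar{\mathbf x}+\big(\Phi^{-1}(Bk),k\big)=\bar{\mathbf x}+(Sk,k)+O(\|k\|^2) \tag{2.4}$$

with $k\in U$ near $0$. Such a point is feasible if and only if $k$ belongs to the box $D=K-\bar w$.

## 3. First-order necessary optimality conditions

For $p=(\lambda,\mu)\in\mathcal V\times H$ the Lagrangian is

$$L(\mathbf x,p)=J(\mathbf x)+\langle A(y)-Bw,\lambda\rangle+(y(0)-y_0,\mu)_H .$$

Primes denote derivatives with respect to $\mathbf x$, and the subscripts $y,w$ denote partial derivatives.

**LEMMA 3.1** *Exactly one $\bar p=(\bar\lambda,\bar\mu)\in\mathcal V\times H$ satisfies $L_y(\bar{\mathbf x},\bar p)=0$.*

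*Proof.* On $W_0$ the equation reads $E^*\bar\lambda=-J_y(\bar{\mathbf x})|_{W_0}$, which has a unique solution by Proposition 2.1. The functional $z\mapsto J_y(\bar{\mathbf x})z+\langle A'(\bar y)z,\bar\lambda\rangle$ then vanishes on the kernel of the bounded surjection $W\to H$, $z\mapsto z(0)$. Hence it equals $-(z(0),\bar\mu)_H$ for exactly one $\bar\mu\in H$. ∎

We abbreviate $\ell=L_w(\bar{\mathbf x},\bar p)\in U'$ and $\bar L''=L''(\bar{\mathbf x},\bar p)$. For $h=(Sk,k)$ we have $e'(\bar{\mathbf x})h=0$, and so

$$J'(\bar{\mathbf x})h=L'(\bar{\mathbf x},\bar p)h=\ell(k). \tag{3.1}$$

For the same $h$, differentiating $L$ twice gives $\bar L''(h,h)=\|k\|^2+q(k)$, where

$$q(k)=\int_\Omega\alpha_\Omega z(T)^2dx+\int_Q\alpha_Qz^2\,dx\,dt+2\langle zz_x,\bar\lambda\rangle,\qquad z=Sk. \tag{3.2}$$

The quadratic polynomial $L(\cdot,\bar p)$ agrees with $J$ on the zeros of $e$. With $d=\mathbf x(k)-\bar{\mathbf x}$ we therefore have $J(\mathbf x(k))-J(\bar{\mathbf x})=\ell(k)+\frac12\bar L''(d,d)$ exactly. Inserting (2.4), we obtain

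$$J(\mathbf x(k))-J(\bar{\mathbf x})=\ell(k)+\tfrac12\big(\|k\|^2+q(k)\big)+O(\|k\|^3). \tag{3.3}$$

**DEFINITION 3.2** *The* tangent cone *to $K$ at $\bar w$ is the closed convex cone $\mathcal T=\overline{\bigcup_{r>0}r^{-1}D}$. The* first-order condition *at $\bar{\mathbf x}$ is*

$$\ell(k)\ge0\quad\text{for all }k\in\mathcal T. \tag{3.4}$$

*The point $\bar{\mathbf x}$ has* growth $\varrho\ge0$ *if*

$$J(\mathbf x)\ge J(\bar{\mathbf x})+\varrho\|\mathbf x-\bar{\mathbf x}\|_X^2 \tag{3.5}$$

*for all feasible $\mathbf x$ in some neighbourhood of $\bar{\mathbf x}$ in $X$.*

Growth $0$ is local optimality, and growth $\varrho>0$ is *quadratic growth*.

**THEOREM 3.3** *If $\bar{\mathbf x}$ has growth $\varrho\ge0$, then (3.4) holds.*

*Proof.* Let $k\in\mathcal T$ and $h=(Sk,k)$. For $r>0$ let $k_r$ be the projection of $k$ onto the box $r^{-1}D$. It is obtained by cutting off each component of $k$ pointwise at the bounds of this box. Since $0\in D$, the boxes increase as $r\downarrow0$. Their union is dense in $\mathcal T$, so $k_r\to k$.

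For small $r$ the point $\mathbf x(rk_r)$ is feasible, and $(\mathbf x(rk_r)-\bar{\mathbf x})/r\to h$ by (2.4). Insert this point in (3.5), use (3.3) and divide by $r^2$:

$$\varrho\|h\|_X^2\le\frac{\ell(k_r)}r+\frac12\bar L''(h,h)+o(1)\qquad(r\downarrow0). \tag{3.6}$$

Multiplying by $r$ and letting $r\downarrow0$ gives $\ell(k)\ge0$. ∎

## 4. Second-order optimality conditions

**DEFINITION 4.1** *The* critical cone *is*

$$C(\bar{\mathbf x})=\{h\in W\times\mathcal T:\ e'(\bar{\mathbf x})h=0,\ J'(\bar{\mathbf x})h\le0\}.$$

By (2.3) and (3.1),

$$C(\bar{\mathbf x})=\{(Sk,k):\ k\in\mathcal T,\ \ell(k)\le0\}. \tag{4.1}$$

**THEOREM 4.2** *If $\bar{\mathbf x}$ has growth $\varrho\ge0$, then $\bar L''(h,h)\ge2\varrho\|h\|_X^2$ for all $h\in C(\bar{\mathbf x})$.*

*Proof.* Let $h=(Sk,k)\in C(\bar{\mathbf x})$ and take $k_r$ as in (3.6). Since $r^{-1}D$ contains $0$, the part that is cut off has the form $k-k_r=\theta k$. Here $\theta$ is measurable with values in $[0,1]^2$, and the product is taken componentwise.

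Multiplication by $\theta$ is a bounded linear operator that maps $D$ into $D$, hence $\mathcal T$ into $\mathcal T$. So $k-k_r\in\mathcal T$, and Theorem 3.3 gives $\ell(k_r)\le\ell(k)\le0$. Drop the term $\ell(k_r)/r$ from (3.6) and let $r\downarrow0$. ∎

**LEMMA 4.3** *The form $q$ is weakly sequentially lower semicontinuous on $U$.*

*Proof.* The first two terms of (3.2) are convex and continuous in $k$, so it suffices to treat the third. Let $k^n\rightharpoonup k$. Then $z^n=Sk^n\rightharpoonup z=Sk$ in $W$. Hence $z^n\to z$ and $z^n_x\rightharpoonup z_x$ in $L^2(Q)$, and therefore

$$\langle z^nz^n_x,\varphi\rangle\to\langle zz_x,\varphi\rangle\quad\text{for all }\varphi\in\mathcal V\cap L^\infty(Q).$$

These $\varphi$ are dense in $\mathcal V$, and $z^nz^n_x$ is bounded in $\mathcal V'$ by (2.1). So the convergence also holds for $\varphi=\bar\lambda$. ∎

**THEOREM 4.4** *Under the standing assumptions, the following statements are equivalent for every feasible point $\bar{\mathbf x}$.*

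a) *The point $\bar{\mathbf x}$ has growth $\varrho$ for some $\varrho>0$.*

b) *Condition (3.4) holds, and there is $\kappa>0$ with $\bar L''(h,h)\ge\kappa\|h\|_X^2$ for all $h\in C(\bar{\mathbf x})$.*

c) *Condition (3.4) holds, and $\bar L''(h,h)>0$ for all $h\in C(\bar{\mathbf x})\setminus\{0\}$.*

*Proof.* By Theorems 3.3 and 4.2, a) implies b) with $\kappa=2\varrho$. Clearly b) implies c). Assume c), and consider

$$\psi(k)=\max\{\ell(k),\,1+q(k)\}\quad\text{on}\quad M=\{k\in\mathcal T:\|k\|\le1\}.$$

This function is positive. Indeed, $\psi(0)=1$, and if $k\in M\setminus\{0\}$ has $\ell(k)\le0$, then (4.1) and c) give

$$1+q(k)\ge\|k\|^2+q(k)>0 .$$

The set $M$ is bounded, closed and convex, hence weakly sequentially compact. By Lemma 4.3, $\psi$ is weakly sequentially lower semicontinuous. It therefore attains a minimum $\delta>0$ on $M$.

By (2.4), every feasible $\mathbf x\ne\bar{\mathbf x}$ near $\bar{\mathbf x}$ has the form $\mathbf x(rk)$ with $r=\|w-\bar w\|>0$, $k\in\mathcal T$ and $\|k\|=1$. We have $\ell(k)\ge0$ and $|1+q(k)|\le c$, and at least one of $\ell(k)$ and $1+q(k)$ is at least $\delta$. Thus (3.3) gives, uniformly in $k$,

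$$\frac{J(\mathbf x)-J(\bar{\mathbf x})}{r^2}=\frac{\ell(k)}r+\frac{1+q(k)}2+O(r)\ \ge\ \min\Big\{\frac\delta r-c,\ \frac\delta2\Big\}-cr\ \ge\ \frac\delta4$$

for small $r$. Since $\|\mathbf x-\bar{\mathbf x}\|_X\le cr$ by (2.4), this proves a). ∎

**REMARK 4.5** Theorem 4.4 is Theorem 4.12 of Volkwein (2001), and Theorem 4.2 with $\varrho=0$ is Theorem 4.7 there. Condition (3.4) says that $-\ell$ is normal to $K$ at $\bar w$. Together with Lemma 3.1 it is the first-order system (4.3) of that paper, with $(\bar\xi,\bar\eta)$ the $L^2$ representative of $-\ell$.

The growth condition (4.10) is printed there with the remainder $o(\|\mathbf x-\bar{\mathbf x}\|_X)$. This would absorb the quadratic term, so it has to be read as $o(\|\mathbf x-\bar{\mathbf x}\|_X^2)$. After decreasing $\varrho$, the condition is then a).

## Appendix A. A state that blows up

This example is not needed for the proofs above. It shows why the state was eliminated only locally.

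Take $f=0$, $u=v=0$, $\sigma_0=\nu/2$, $\sigma_1=\nu$ and $y_0(x)=(2-x)/T$. Direct substitution shows that

$$y(t,x)=\frac{2-x}{T-t}$$

solves (1.1b)–(1.1c) for $t<T$. Weak solutions are unique on every interval $(0,T')$ with $T'\le T$. Indeed, since $A$ is quadratic, two solutions $y^1,y^2$ satisfy

$$0=A(y^1)-A(y^2)=A'\big(\tfrac12(y^1+y^2)\big)(y^1-y^2),$$

and Proposition 2.1 on $(0,T')$ gives $y^1=y^2$. A solution in $W$ would therefore equal $y$ for all $t<T$. This is impossible, because $\|y(t)\|_H\to\infty$ as $t\uparrow T$.

Hence the global existence statement in Theorem 2.3 of Volkwein (2001) needs further hypotheses. Theorem 4.4 is unaffected, since it starts from a feasible point. Vexler and Wagner (2025) discuss a related difficulty, uncontrolled inflow of energy through the boundary, for the Navier–Stokes equations.
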